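# Optimal Hessian-barrier complexity for approximate KKT points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-convex objectives that are smooth relative to a kernel with singularities at the boundary of a compact convex set. With a $\theta$-self-concordant barrier as kernel, the best known first-order bound for reaching an $\varepsilon$-KKT point has order $\theta^2\varepsilon^{-2}$. For the logarithmic barriers of linear, second-order cone, semidefinite and hyperbolic programming we reduce this to $\vartheta\theta\varepsilon^{-2}$. Here $\vartheta$ is the parameter of the best barrier for the feasible set, which is at most its dimension. The same theorem covers kernels that are not self-concordant barriers. For inverse-power kernels, which are generalized self-concordant of order $\nu\in(2,3)$, it gives the rate $\varepsilon^{-2/(\nu-2)}$ under a radial Lipschitz condition. We prove that both bounds are optimal for deterministic methods.

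## 1 Introduction

This paper is about the problem
$$
f^*=\inf\{f(x):x\in\bar{\mathcal C},\ Ax=b\},\tag{P}
$$
whose feasible set $\mathcal X$ is convex, compact and of dimension $d\ge1$. The objective may be non-convex, and need only be differentiable on the relative interior $\mathcal X^\circ$. Regression with an $L^p$ penalty, $0<p<1$, is a typical instance. In place of a Lipschitz gradient we assume *relative smoothness* [2, 13]: $Lh-f$ is convex for a known convex kernel $h$.

Dvurechensky, Staudigl and Uribe [6] treated (P) with a Hessian-barrier algorithm (HBA) for generalized self-concordant (GSC) kernels of order $\nu\in(2,4]$. Their main theorem says that $O(\varepsilon^{-2})$ iterations give either an $\varepsilon$-minimizer, or a point at which the gradient of the potential $f+4\varepsilon h$ has local norm at most $\varepsilon$. For $\nu\ne3$ the proof needs $\varepsilon$ to be small in terms of eigenvalues of $\nabla^2h$ on a level set which itself depends on $\varepsilon$. Unless $h$ is a self-concordant barrier (SCB), passing from the potential to $f$ involves a further constant of this kind.

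We ask for a certificate for (P) itself. A point $x\in\mathcal X^\circ$ is an *$\varepsilon$-KKT point* if
$$
\operatorname{gap}_f(x):=\max_{z\in\mathcal X}\langle\nabla f(x),x-z\rangle\le\varepsilon .
$$
Under Slater's condition, this is the notion of [5] with the multiplier of $Ax=b$ eliminated. For a self-concordant kernel it implies $\varepsilon$-stationarity in the sense of [6], because the unit Dikin ellipsoid is feasible.

### 1.1 Our approach

In HBA one function both measures the curvature of $f$ and keeps the iterates away from the boundary. We give these tasks to two functions. The squared local length of a feasible direction is then bounded by a product of two factors, one depending on the kernel and one only on the set. Each factor telescopes along a trajectory.

This leads to two algorithms. The first takes conditional gradient steps [7] of prescribed Bregman length, and uses the barrier of the set only in its analysis. The second is HBA with a volumetric term added to the potential.

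Several ingredients are borrowed. Zhao and Freund [21] bounded the local length of a conditional gradient direction through the barrier parameter, for convex problems. Combining the logarithmic and volumetric barriers is Vaidya's idea [20]; see [1] for semidefinite constraints. Hyperbolic barriers are due to Güler [8]. Our lower bounds use resisting oracles with fresh orthogonal directions, as in [14, 3].

### 1.2 Available complexity results

Write $\Delta=f(x^0)-f^*$.

*Smooth, non-convex.* With a Lipschitz gradient, the order $L\Delta\varepsilon^{-2}$ is optimal for unconstrained problems [3]. The conditional gradient method reaches gap $\varepsilon$ in $O(\varepsilon^{-2})$ steps [11]. Takahashi, Pokutta and Takeda [19] extend this to relative smoothness, but require the feasible set to lie in the interior of the kernel's domain.

*Non-negativity constraints.* Haeser, Liu and Ye [9] obtain $O(\varepsilon^{-2})$ iterations, and Su et al. [17] lower the cost per iteration. Their criterion bounds each complementarity product by $\varepsilon$, whereas the gap bounds the sum.

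*Self-concordant barriers.* The closest work is by Dvurechensky and Staudigl [4, 5]. For a $\theta$-SCB, Theorem 3.3 of [5] gives an $\varepsilon$-KKT point in
$$
O\big(\theta^2(L+\varepsilon/\theta)(\Delta+\varepsilon)\,\varepsilon^{-2}\big)\tag{1.1}
$$
iterations from an approximate analytic center. Their local descent assumption implies convexity of $Lh-f$, by taking symmetric second differences. We know of no better bound in this setting, and of no bound on the gap for kernels of order $\nu<3$.

### 1.3 Our contribution

In the following summary we keep only the leading terms as $\varepsilon\to0$.

1. Theorem 5.1 bounds the complexity of $\varepsilon$-KKT points without assuming self-concordance of the kernel. If $f$ is continuous on $\mathcal X$, it applies to every convex $C^2$ kernel. For general SCBs it recovers (1.1).
2. For the standard logarithmic barriers it replaces $\theta^2$ by $\vartheta\theta$, where $\vartheta\le\min\{\theta,d\}$. For a polytope described by $\theta$ inequalities, the dependence on their number thus drops from quadratic to linear.
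3. Theorem 5.3 attains the factor $\theta d$ with one linear system per iteration, as in HBA.
4. For inverse-power kernels of order $\nu\in(2,3)$ and radially Lipschitz objectives we obtain $O(\varepsilon^{-2/(\nu-2)})$.
5. Theorems 6.1 and 6.2 show that no deterministic method can improve the factor $\vartheta\theta$ or the exponent $2/(\nu-2)$.

Section 2 fixes the setting. Section 3 proves the geometric estimates, and Section 4 states the algorithms. Sections 5 and 6 contain the upper and lower bounds.

*Notation.* Derivatives are taken along the direction space $\mathcal A_0$ of $\mathcal X$. For a convex $B$ we put $\|v\|_{B,x}^2=\nabla^2B(x)[v,v]$ and denote the dual norm by $\|\cdot\|^*_{B,x}$. The index is dropped when $B=h$. The Euclidean norm is $\|\cdot\|$, and $D_h(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$.

## 2 Setup and preliminaries

### 2.1 Self-concordant functions

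A convex $B\in C^3(\mathcal X^\circ)$ is self-concordant if it tends to $+\infty$ at the boundary and $|D^3B(x)[v,v,v]|\le2\|v\|_{B,x}^3$. It is a $\vartheta$-SCB if also $\|\nabla B(x)\|^*_{B,x}\le\sqrt\vartheta$. We use the following facts from [15, Ch. 5], in which $r=\|v\|_{B,x}$.

* **(S1)** If $r<1$, then $x+v\in\mathcal X^\circ$, $\|\cdot\|_{B,x+v}\ge(1-r)\|\cdot\|_{B,x}$ and $D_B(x+v,x)\le r^2/(2(1-r))$.
* **(S2)** If $s\ge0$ and $x+sv\in\mathcal X^\circ$, then $\|v\|_{B,x+sv}\ge r/(1+sr)$.
* **(S3)** If $\lambda=\|\nabla B(x)\|^*_{B,x}<1$, the minimizer $y$ of $B$ satisfies $\|y-x\|_{B,x}\le\lambda/(1-\lambda)$ and $B(x)-B(y)\le\lambda^2/(2(1-\lambda))$.
* **(S4)** A $\vartheta$-SCB has $\vartheta\ge1$ and $\langle\nabla B(x),z-x\rangle\le\vartheta$ for all $z\in\mathcal X$.

Every $d$-dimensional convex body has a $d$-SCB [12].

### 2.2 Asymmetry of the feasible set

For $x\in\mathcal X^\circ$ and $z\in\mathcal X$ define
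$$
m(x,z)=\inf\Big\{m>1:\ x-\frac{z-x}{m-1}\in\mathcal X\Big\}.
$$

**Definition 2.1.** A number $\varrho$ is an *asymmetry bound* for $\mathcal X$ if some $B\in C^1(\mathcal X^\circ)$ satisfies
$$
m(x,z)\le\varrho-\langle\nabla B(x),z-x\rangle\qquad\forall x\in\mathcal X^\circ,\ z\in\mathcal X.\tag{2.1}
$$

**Lemma 2.2.** *If $B$ is a $\vartheta$-SCB, then*
$$
m(x,z)\le1+\|z-x\|_{B,x}\le5\vartheta-\langle\nabla B(x),z-x\rangle .
$$
*In particular, $5\vartheta$ and $5d$ are asymmetry bounds.*

*Proof.* The first inequality follows from (S1). Let $r=\|z-x\|_{B,x}$ and $\phi(s)=B(x+s(z-x))$. By (S4), $\phi'(1/2)\le2\vartheta$. By (S2),
$$
\phi'(1/2)-\phi'(0)\ge\int_0^{1/2}\frac{r^2\,ds}{(1+sr)^2}=r-\frac{2r}{2+r}\ge r-2 .
$$
Hence $1+r\le2\vartheta+3-\phi'(0)\le5\vartheta-\phi'(0)$. ∎

### 2.3 Growth of the kernel

**Definition 2.3.** A number $\Theta$ is a *growth bound* for $h$ on a convex set $U\subseteq\mathcal X^\circ$ if some $\psi\in C^1(\mathcal X^\circ)$ satisfies
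$$
\|z-x\|_x^2\le m(x,z)\big(\Theta-\langle\nabla\psi(x),z-x\rangle\big)\qquad\forall x\in U,\ z\in\mathcal X.\tag{2.2}
$$

Every convex $C^2$ kernel has a growth bound on a compact $U$, with $\psi=0$. The usual kernels have much better ones.

Call a polynomial $p$ *real-zero* if it is positive on $\mathcal X^\circ$ and $s\mapsto p(x+sv)$ has only real zeros for all $x\in\mathcal X^\circ$, $v\in\mathcal A_0$. Given positivity, this includes:

* affine functions and concave quadratics;
* the determinant of a linear matrix inequality;
* the form $t^2-\|u\|^2$ of a second-order cone constraint;
* hyperbolic polynomials on their cones;
* products of the above.

If $\deg p\le\theta$ and $v=z-x$, we can factor
$$
p(x+sv)=p(x)\prod_{i=1}^\theta(1+s\xi_i),\qquad -1\le\xi_i\le m(x,z)-1.\tag{2.3}
$$
The bounds hold because there is no zero with $-1/(m-1)<s<1$. The first three derivatives of $-\ln p$ along $v$ are $-\sum\xi_i$, $\sum\xi_i^2$ and $-2\sum\xi_i^3$. If $p$ vanishes on the boundary of $\mathcal X$, we call $-\ln p$ a *real-zero barrier of degree $\theta$*. It is a $\theta$-SCB.

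**Proposition 2.4.** *Let $p_1,\dots,p_J$ be real-zero polynomials with $\deg p_j\le\theta_j$. Suppose that*
$$
\nabla^2h\preceq\sum_jw_j(p_j)\,\nabla^2(-\ln p_j)
$$
*for continuous $w_j:(0,\infty)\to[0,\infty)$. Then $\Theta=2\sup_{x\in U}\sum_j\theta_jw_j(p_j(x))$, if finite, is a growth bound on $U$.*

*Proof.* If $m\ge1$ and $-1\le\xi\le m-1$, then $\xi^2\le m(2+\xi)$. Let $\xi_{ji}$ be the numbers (2.3) for $p_j$, and put $\psi(x)=-\sum_j\int_1^{p_j(x)}w_j(s)\,ds/s$. Then $-\langle\nabla\psi(x),v\rangle=\sum_{j,i}w_j\xi_{ji}$, and so
$$
\|v\|_x^2\le\sum_{j,i}w_j\xi_{ji}^2\le m\sum_{j,i}w_j(2+\xi_{ji})\le m\big(\Theta-\langle\nabla\psi(x),v\rangle\big).\qquad∎
$$

### 2.4 Examples

1. *Logarithmic barriers.* A real-zero barrier of degree $\theta$ has $\Theta=2\theta$ on $\mathcal X^\circ$.

2. *Separable kernels.* Let $h=\sum_j\phi_j(p_j)$, with $p_j$ affine and positive on $\mathcal X^\circ$, and $\phi_j$ convex and $C^2$. Take $w_j(s)=s^2\phi_j''(s)$. For instance, the entropy $\sum_jx_j\ln x_j$ has $\Theta=2$ when $\mathcal X^\circ$ lies in the open unit simplex.

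3. *Inverse-power kernels.* Let $h=\sum_jp_j^{-\kappa}$, where $\kappa>0$ and each $p_j$ is affine or concave quadratic and positive on $\mathcal X^\circ$. The second derivative of $p^{-\kappa}$ along $v$ is $\kappa p^{-\kappa}\big(\kappa(\xi_1+\xi_2)^2+\xi_1^2+\xi_2^2\big)$. Hence we may take $w_j(s)=\kappa(2\kappa+1)s^{-\kappa}$, and
$$
\Theta=4\kappa(2\kappa+1)\sup_Uh.\tag{2.4}
$$
The function $s^{-\kappa}$ is GSC [18] of order $\nu=2+2/(2+\kappa)$. Both examples of order $\nu<3$ in [6] are inverse-power kernels.

4. *A kernel that is not self-concordant.* Let $q(x)=\sum_ix_i^4$, $\mathcal X=\{q\le1\}$ and $h=-\ln(1-q)$. Put $s=1-q(x)$ and $\xi=-\langle\nabla h(x),v\rangle$. Convexity of $q$ gives $-1\le\xi\le m-1$. Also
$$
D_q(x+v,x)=\sum_iv_i^2(6x_i^2+4x_iv_i+v_i^2)\le s(1+\xi).
$$
Comparing quadratic forms gives $D_q(x-v,x)\le10D_q(x+v,x)$ and $\nabla^2q(x)[v,v]\le6D_q(x+v,x)$. The first inequality yields $q(x-v)-q(x)\le11s(1+\xi)$, so $m\le13+11\xi$ by convexity. The second yields $\|v\|_x^2\le\xi^2+6(1+\xi)\le7m(2+\xi)$. Thus $\varrho=13$ and $\Theta=14$ in every dimension.

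### 2.5 The minimization problem

**Assumption 1.** The kernel $h\in C^2(\mathcal X^\circ)$ is convex, $f\in C^1(\mathcal X^\circ)$, $f^*>-\infty$, and $Lh-f$ is convex on $\mathcal X^\circ$ for a known $L>0$.

This assumption is in force throughout. Given $x^0\in\mathcal X^\circ$ and $\delta\in[0,1/2]$, define
$$
\varsigma=\max_{z\in\mathcal X}m(x^0,z),\qquad \omega(\delta)=\sup_{x\in\mathcal X^\circ}\big[f(x+\delta(x^0-x))-f(x)\big].
$$
If $x^0$ is the analytic center of a $\theta$-SCB, then $\varsigma\le5\theta$ by Lemma 2.2. The radial modulus $\omega$ satisfies $\omega(0)=0$. If $f$ is continuous on $\mathcal X$, then $\omega(\delta)\to0$ as $\delta\to0$.

We set $\mathcal X_0=\mathcal X^\circ$. For $\delta>0$ we set $\mathcal X_\delta=(1-\delta/4)\mathcal X+(\delta/4)x^0$, a compact convex subset of $\mathcal X^\circ$.

## 3 The two-potential method

### 3.1 The cost of a move

A *move* of size $t\in[0,1)$ from $x\in\mathcal X^\circ$ towards $z\in\mathcal X$ is the segment $x_s=x+s(z-x)$, $0\le s\le t$. Its *duration* is $\tau=-\ln(1-t)$. For a boundary point $z$, this is the Funk distance from $x$ to $x_t$ [16].

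The *cost* of the move with respect to a constant $c$ and a function $R\in C^1(\mathcal X^\circ)$ is
$$
c\tau+R(x)-R(x_t)=\int_0^t\big(c-\langle\nabla R(x_s),z-x_s\rangle\big)\frac{ds}{1-s}.\tag{3.1}
$$
Along a closed chain of moves, the costs add up to $c$ times the total duration. From any $x$ there is a *return move* to $x^0$ of duration $\ln\varsigma$. It has size $1-1/\varsigma$ and points towards $(\varsigma x^0-x)/(\varsigma-1)\in\mathcal X$.

We call $(\varrho,\Theta)$ *admissible on $U$* in either of two cases:

* **(i)** (2.1) and (2.2) hold for some $B$ and $\psi$;
* **(ii)** $h$ is a $\theta$-SCB, $\varrho=\Theta=5\theta$ and $B=\psi=h$.

Denote by $\alpha$ and $\beta$ the costs with respect to $(\varrho,B)$ and $(\Theta,\psi)$. In both cases they are non-negative for all moves within $U$.

**Lemma 3.1.** *If a move within $U$ has $z\ne x$ and $\alpha<\ln2$, then $t<1/2$ and $D_h(x_t,x)\le2\alpha\beta$.*

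*Proof.* Put $v=z-x$ and $m=m(x,z)$. The chord of $\mathcal X$ through $x$ and $z$ has the endpoint $x-v/(m-1)$. Therefore $m(x_s,z)=m/(1+s(m-1))\le m$. By (2.1) and (3.1),
$$
\alpha\ge\int_0^t\frac{m\,ds}{(1+s(m-1))(1-s)}=\ln\Big(1+\frac{tm}{1-t}\Big).
$$
Since $m\ge1$ and $\alpha<\ln2$, we get $t<1/2$ and $tm\le e^\alpha-1\le2\alpha$.

In case (i), we use $z-x_s=(1-s)v$, the inequality $(t-s)/(1-s)\le t$ and (2.2):
$$
D_h(x_t,x)=\int_0^t\frac{t-s}{1-s}\,\|z-x_s\|_{x_s}^2\,\frac{ds}{1-s}\le tm\beta\le2\alpha\beta .
$$

In case (ii), put $r(s)=\|v\|_{x_s}$. Lemma 2.2 gives $\int_0^tr\le\alpha$. Self-concordance gives $|(\ln r)'|\le r$, so $\max r\le e^\alpha\min r\le2\min r$ on $[0,t]$. Hence $t\max r\le2\alpha$, and $D_h(x_t,x)\le\frac12(t\max r)^2\le2\alpha^2=2\alpha\beta$. ∎

### 3.2 The volumetric potential

Let $h=-\ln p$ be a real-zero barrier of degree $\theta$, and let $H(x)$ be its Hessian on $\mathcal A_0$. Define
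$$
V=\tfrac12\ln\det H,\qquad R=\frac{h}{4\theta}+\frac{V}{2(d+1)},\qquad\Lambda=\sqrt{2\theta(d+1)} .
$$

**Lemma 3.2.** *For all $x\in\mathcal X^\circ$ and $z\in\mathcal X$,*
$$
\|z-x\|_x\le\Lambda\big(1-\langle\nabla R(x),z-x\rangle\big)\qquad\text{and}\qquad\nabla^2R(x)\preceq2H(x).
$$

*Proof.* Let $v=z-x\ne0$ and $w\in\mathcal A_0$. We use the Helton–Vinnikov theorem [10]. It states that a bivariate polynomial of degree at most $\theta$, equal to $1$ at the origin and with only real zeros on lines through the origin, has the form $\det(I+sE+s'F)$ with real symmetric $\theta\times\theta$ matrices $E,F$.

Apply this to $p(x+sv+s'w)/p(x)$. The eigenvalues of $E$ are the $\xi_i$ of (2.3), so $E\succeq-I$. Expanding the logarithm gives $\|v\|_x^2=\operatorname{tr}E^2$, $\|w\|_x^2=\operatorname{tr}F^2$ and
$$
\begin{aligned}
D^3h(x)[v,w,w]&=-2\operatorname{tr}(EF^2)\le2\|w\|_x^2,\\
D^4h(x)[v,v,w,w]&=4\operatorname{tr}(E^2F^2)+2\operatorname{tr}(EFEF)\le6\|v\|_x^2\|w\|_x^2 .
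\end{aligned}
$$

Choose an $H(x)$-orthonormal basis $w_1,\dots,w_d$ with $w_1=v/\|v\|_x$. Then
$$
\langle\nabla V(x),v\rangle=\frac12\sum_kD^3h(x)[v,w_k,w_k]\le-\frac{\sum\xi_i^3}{\sum\xi_i^2}+d-1 .
$$
Consequently
$$
a_1:=d+1-\langle\nabla V(x),v\rangle\ge\frac{\sum\xi_i^2(2+\xi_i)}{\sum\xi_i^2},\qquad a_2:=2\theta-\langle\nabla h(x),v\rangle=\sum(2+\xi_i).
$$
Since $2+\xi_i\ge|\xi_i|$, the Cauchy–Schwarz inequality gives
$$
a_1a_2\ge\frac{\big(\sum|\xi_i|(2+\xi_i)\big)^2}{\sum\xi_i^2}\ge\|v\|_x^2 .
$$
The first claim follows from
$$
1-\langle\nabla R(x),v\rangle=\frac{a_1}{2(d+1)}+\frac{a_2}{4\theta}\ge\frac{\sqrt{a_1a_2}}{\Lambda}.
$$

For the second claim, note that
$$
\nabla^2V(x)[v,v]=\frac12\sum_kD^4h(x)[v,v,w_k,w_k]-\frac12\operatorname{tr}\big((H^{-1}DH[v])^2\big)\le3d\|v\|_x^2 .
$$
Every direction is a multiple of some $z-x$, so $\nabla^2R\preceq(\frac14+\frac32)H$. ∎

## 4 The algorithms

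### 4.1 The implicit-barrier algorithm

**Algorithm 1: IBA$(\eta,\delta)$.** Start with $x=x^0$ and $\sigma=0$, and repeat:

1. Find $z\in\operatorname{argmin}_{\mathcal X}\langle\nabla f(x),\cdot\rangle$. If $\langle\nabla f(x),x-z\rangle\le\varepsilon$, return $x$.
2. Take the largest $t\in(0,1/2]$ with $D_h(x+t(z-x),x)\le\eta^2$. Set $x\leftarrow x+t(z-x)$ and $\sigma\leftarrow\sigma+t$.
3. If $\sigma\ge1/2$, set $x\leftarrow x+\delta(x^0-x)$ and $\sigma\leftarrow0$.

An iteration needs one gradient of $f$, one linear minimization over $\mathcal X$, and the solution of a monotone scalar equation involving only $h$. The functions $B$ and $\psi$ are never evaluated. When $\delta=0$, Step 3 leaves $x$ unchanged.

### 4.2 Volumetric HBA

For real-zero barriers, linear minimization can be avoided.

**Algorithm 2: VHBA.** Put $\Phi=f+\varepsilon R$. Start with $x=x^0$, and repeat:

1. Compute $v=-H(x)^{-1}\nabla\Phi(x)$ and $\lambda=\|v\|_x$. If $\lambda\le\varepsilon/\Lambda$, return $x$.
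2. Set $x\leftarrow x+v/(L+2\varepsilon+\lambda)$.

This is the step of [6] for $\nu=3$, applied to a different potential. For a polytope, $\nabla V$ is obtained from the leverage scores in $O(\theta d^2)$ operations, the same order as forming $H$.

## 5 Complexity analysis

### 5.1 Analysis of IBA

**Theorem 5.1.** *Let $\varepsilon>0$, and let $\delta\in[0,1/2]$ satisfy $\omega(\delta)\le\varepsilon/8$. Let $(\varrho,\Theta)$ be admissible on $\mathcal X_\delta$, and put*
$$
\Gamma=4\varrho\Big(1+\frac{4L\Theta}{\varepsilon}\Big),\qquad\eta^2=\frac{\varepsilon}{8L\Gamma}.
$$
*Then IBA$(\eta,\delta)$ returns an $\varepsilon$-KKT point after at most*
$$
8\varrho\Big(1+\frac{4L\Theta}{\varepsilon}\Big)\Big(\frac{4\Delta}{\varepsilon}+\ln\varsigma\Big)
$$
*completed iterations.*

*Proof.* Suppose that $N$ iterations have been completed, and let $T$ be the sum of their step sizes $t$.

*Location of the iterates.* At the start, and after each reset in Step 3, $x$ is a convex combination of points of $\mathcal X$ in which $x^0$ has weight at least $\delta$. Step 2 multiplies this weight by $1-t\ge4^{-t}$, and $\sigma$ always stays below $1$. Hence all moves lie in $\mathcal X_\delta$.

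*Duration.* Close the trajectory by the return move, and let $S$ be the total duration. The moves of Step 2 contribute at most $T\ln4$. There are at most $2T$ resets, each of duration at most $\ln2$. Therefore
$$
S\le3T+\ln\varsigma.\tag{5.1}
$$

*Number of iterations.* Over the closed chain, $\sum\alpha=\varrho S$ and $\sum\beta=\Theta S$, with non-negative terms. So at most $2\varrho S$ moves have $\alpha\ge\ln2$. By Lemma 3.1, every other move of Step 2 has $t<1/2$, and hence $\eta^2=D_h(x_t,x)\le2\alpha\beta$. By Cauchy–Schwarz, there are at most $S\sqrt{2\varrho\Theta}/\eta$ of these. Moreover,
$$
\frac{\sqrt{2\varrho\Theta}}{\eta}=\sqrt{\Gamma\cdot\frac{16L\varrho\Theta}{\varepsilon}}\le\frac\Gamma2+\frac{8L\varrho\Theta}{\varepsilon}=\Gamma-2\varrho .
$$
We conclude that $N\le\Gamma S$.

*Descent.* By relative smoothness, Step 2 changes $f$ by at most $-t\varepsilon+L\eta^2$. Each reset increases $f$ by at most $\varepsilon/8$. Summing gives
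$$
\tfrac34\varepsilon T\le\Delta+NL\eta^2\le\Delta+\tfrac18\varepsilon S .
$$
With (5.1) this yields $S\le4\Delta/\varepsilon+S/2+\ln\varsigma$. Hence $N\le\Gamma S\le2\Gamma(4\Delta/\varepsilon+\ln\varsigma)$. ∎

**Corollary 5.2.**

*(a) Let $h$ be a real-zero barrier of degree $\theta$, and suppose that $\mathcal X$ has some $\vartheta$-SCB. The choice $\vartheta=\min\{\theta,d\}$ is always valid. Then IBA with $\delta=0$ needs at most*
$$
40\,\vartheta\Big(1+\frac{8L\theta}{\varepsilon}\Big)\Big(\frac{4\Delta}{\varepsilon}+\ln\varsigma\Big)\quad\text{iterations.}
$$

*(b) Let $h=\sum_{j=1}^Jp_j^{-\kappa}$ be an inverse-power kernel, with $\mathcal X=\{x:Ax=b,\ p_j(x)\ge0\ \forall j\}$. Suppose that $\omega(\delta)\le G\delta^r$ for some $r\in(0,1]$, and that $\varepsilon\le G$. Then IBA needs*
$$
O_{\kappa,r}\Big(\min\{J,d\}\Big(1+\frac{L\,h(x^0)\,G^{\kappa/r}}{\varepsilon^{1+\kappa/r}}\Big)\Big(\frac\Delta\varepsilon+\ln\varsigma\Big)\Big)\quad\text{iterations.}
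$$
*In the radially Lipschitz case $r=1$, this is $O(\varepsilon^{-2-\kappa})=O(\varepsilon^{-2/(\nu-2)})$.*

*Proof.* For (a), take $\varrho=5\vartheta$ and $\Theta=2\theta$.

For (b), the function $-\sum_j\ln p_j$ is a $J$-SCB, so $\varrho=5\min\{J,d\}$ is an asymmetry bound. Take $\delta=(\varepsilon/(8G))^{1/r}$. Concavity gives $p_j\ge\delta p_j(x^0)/4$ on $\mathcal X_\delta$, so $h\le(4/\delta)^\kappa h(x^0)$ there. Now use (2.4). ∎

*Remark 5.1.* To compare (b) with [6], the tolerances must be converted. Take $f(x)=x$ on $[0,1]$ and $h(x)=x^{-\kappa}+(1-x)^{-\kappa}$, so that $\operatorname{gap}_f(x)=x$. With tolerance $\varepsilon_0$, the stationarity test of [6] reads $|1+4\varepsilon_0h'(x)|\le\varepsilon_0\sqrt{h''(x)}$. For small $x$ it forces $\varepsilon_0=O(x^{1+\kappa})$. A point with gap at most $\varepsilon$ can therefore pass the test only if $\varepsilon_0=O(\varepsilon^{1+\kappa})$. The guarantee of order $\varepsilon_0^{-2}$ then becomes $\varepsilon^{-2-2\kappa}$, against $\varepsilon^{-2-\kappa}$ here.

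### 5.2 Analysis of VHBA

**Theorem 5.3.** *If $h$ is a real-zero barrier of degree $\theta$, then VHBA returns an $\varepsilon$-KKT point after at most*
$$
\frac{4\,\theta(d+1)\,(L+3\varepsilon)\,(\Delta+\varepsilon\ln\varsigma)}{\varepsilon^2}
$$
*completed iterations.*

*Proof.* Note that $\lambda=\|\nabla\Phi(x)\|_x^*$. If $\lambda\le\varepsilon/\Lambda$, then Lemma 3.2 gives, for every $z\in\mathcal X$,
$$
\langle\nabla f(x),x-z\rangle\le\lambda\|z-x\|_x+\varepsilon\langle\nabla R(x),z-x\rangle\le\varepsilon .
$$

Now suppose that $\lambda>\varepsilon/\Lambda$, and put $\bar L=L+2\varepsilon$. By Lemma 3.2, $\bar Lh-\Phi$ is convex. The step has local length $\lambda/(\bar L+\lambda)<1$. By (S1), it stays in $\mathcal X^\circ$ and decreases $\Phi$ by at least
$$
\frac{\lambda^2}{\bar L+\lambda}-\frac{\lambda^2}{2(\bar L+\lambda)}\ge\frac{\varepsilon^2}{2\Lambda^2(L+3\varepsilon)} .
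$$
By Lemma 3.2 again, the return move has non-negative cost with respect to $(1,R)$. This means $R(x^0)-R(x)\le\ln\varsigma$. So $\Phi$ can decrease by at most $\Delta+\varepsilon\ln\varsigma$ in total. ∎

Suppose that $x^0$ is the analytic center and $\varepsilon\le\min\{L,\Delta/\ln(5\theta)\}$. Then Corollary 5.2(a) improves (1.1) by a factor of order $\theta/\vartheta$, and Theorem 5.3 by a factor of order $\theta/d$. There is no gain on the simplex with its standard barrier, where $\vartheta$, $d$ and $\theta$ have the same order.

## 6 Lower complexity bounds

A *deterministic first-order method* knows $\mathcal X$, $h$ and all parameters. It chooses each query in $\mathcal X^\circ$ as an arbitrary function of the values and gradients of $f$ seen so far. Its output counts as a query.

**Theorem 6.1.** *Let $n,k\ge1$ be integers, $\vartheta=2n$ and $\theta=2nk$. Let $L,\Delta>0$ and $0<\varepsilon\le L\theta/(10\vartheta)$, and let $N$ be a positive integer with*
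$$
N<\frac{\vartheta\theta L\Delta}{32\,\varepsilon^2}.
$$
*There is a set $\mathcal X$ with a $\vartheta$-SCB, and a real-zero barrier $h$ of degree $\theta$ with analytic center $x^0$, such that the following holds. For every deterministic first-order method there is an $f\in C^\infty(\mathcal X^\circ)$, with $Lh-f$ convex and $f(x^0)-\inf f\le\Delta$, for which none of the first $N$ queries is an $\varepsilon$-KKT point.*

*Proof.* See Appendix B. ∎

**Theorem 6.2.** *Fix $\kappa,L>0$, let $\varepsilon>0$ be sufficiently small, and let $N$ be a positive integer with*
$$
N\le\frac{\kappa L}{625\cdot33^{1+\kappa}}\;\varepsilon^{-2-\kappa}.
$$
*Let $\mathcal X$ be the unit ball of $\mathbb R^{2N+1}$, $x^0=0$ and $h(x)=(1-\|x\|^2)^{-\kappa}$. For every deterministic first-order method there is an $f\in C^\infty(\mathbb R^{2N+1})$, with $Lh-f$ convex on $\mathcal X^\circ$, $\Delta\le3$ and $\omega(\delta)\le8\delta$, for which none of the first $N$ queries is an $\varepsilon$-KKT point.*

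*Proof.* See Appendix C. ∎

*Remark 6.1.* The kernel of Theorem 6.2 belongs to the class studied in [6], with $\nu=2+2/(2+\kappa)$. Indeed, put $p=1-\|x\|^2$ and $B=-\ln p$, so that $h=e^{\kappa B}$. Up to constants depending on $\kappa$,
$$
|D^3h(x)[v,u,u]|\lesssim\|u\|_x^2\|v\|_{B,x},\qquad\|v\|_{B,x}\lesssim p^{\kappa/2}\|v\|_x,\qquad\|v\|_{B,x}\lesssim\|v\|/p .
$$
The geometric mean of the last two bounds, with weights $\nu-2$ and $3-\nu$, is $\|v\|_x^{\nu-2}\|v\|^{3-\nu}$. This gives the GSC inequality. Hence, for every $\nu\in(2,3)$, the rate $\varepsilon^{-2}$ of [6] cannot be extended to a dimension-free bound for $\varepsilon$-KKT points.

## 7 Conclusion

For the standard logarithmic barriers, one of the two factors $\theta$ in the known bound belongs to the feasible set and not to its description. For inverse-power kernels, the order of generalized self-concordance determines the optimal exponent of $\varepsilon$.

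Our upper bounds assume a compact feasible set and known constants. Our lower bounds concern deterministic methods and use a dimension that grows with $N$. They leave open the randomized complexity, and whether the factor $\theta d$ is optimal in fixed dimension.

## Appendix A. A resisting oracle

Both lower bounds use the following protocol. The oracle keeps a finite set $\mathcal Q$ of $C^\infty$ functions, called *pieces*, with lower envelope $F=\min_{Q\in\mathcal Q}Q$. A repeated query receives its earlier answer. At a new query $x$, the oracle selects a piece $Q$ with $Q(x)=F(x)$.

* If $\operatorname{gap}_Q(x)>\varepsilon$, it answers with the value and gradient of $Q$.
* Otherwise it adds new pieces, none of which is below $F$ at any query so far, including $x$. One of them, $Q'$, satisfies $Q'(x)=F(x)$ and $\operatorname{gap}_{Q'}(x)>\varepsilon$. It answers with $Q'$.

The value of $F$ at past queries therefore never changes. In the next lemma, $\mathcal Q$ and $F$ refer to the state after $N$ queries.

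**Lemma A.1.** *For every $\zeta>0$ there is a function $f$, of class $C^\infty$ wherever the pieces are, which reproduces all answers and satisfies $|f-F|\le\zeta$ on $\mathcal X^\circ$. Moreover, for each $x\in\mathcal X^\circ$ there is a probability vector $\pi$, supported on pieces with $Q(x)\le F(x)+\zeta$, such that*
$$
\Big\|\nabla f(x)-\sum_Q\pi_Q\nabla Q(x)\Big\|\le\zeta,\qquad\nabla^2f(x)\preceq\sum_Q\pi_Q\nabla^2Q(x)+\zeta I .
$$

*Proof.* Let $x^i$ be the distinct queries, and let $Q_i$ be the pieces used to answer them. For $\zeta_1>0$, let $Y(x)$ be the vector with entries $Q(x)+\zeta_1$, $Q\in\mathcal Q$, and $Q_i(x)+\zeta_1\|x-x^i\|^2$. At $x^i$, the entry indexed by $i$ is strictly smallest. Choose $0<\zeta_2\le\zeta_1$ so that all these margins exceed $2\zeta_2$.

Let $\Psi$ be the convolution of $y\mapsto\min_jy_j$ with an even smooth probability density supported in $\{\|y\|_\infty\le\zeta_2\}$. Then $\Psi$ is smooth, concave and within $\zeta_2$ of the minimum. Its gradient is a probability vector supported on the entries within $2\zeta_2$ of the minimum. It equals the minimum wherever the margin exceeds $2\zeta_2$.

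Put $f=\Psi\circ Y$. Near $x^i$ we have $f=Q_i+\zeta_1\|\cdot-x^i\|^2$, so the answers are reproduced. Since $\mathcal X$ is bounded and $\Psi$ is concave, the chain rule gives the remaining claims for small $\zeta_1$. ∎

A deterministic method run on $f$ makes the same queries as it did against the oracle. None of them is an $\varepsilon$-KKT point of $f$.

## Appendix B. Proof of Theorem 6.1

Let $x=(x_1,\dots,x_n)$ with blocks $x_j=(t_j,u_j)\in\mathbb R\times\mathbb R^{N+3}$, and write $q(t,u)=t^2-\|u\|^2$. Define
$$
\mathcal X=\Big\{x:\ \|u_j\|\le t_j,\ \sum_jt_j=1\Big\},\qquad B(x)=-\sum_j\ln q(x_j),\qquad h=kB .
$$
Then $B$ is a $\vartheta$-SCB and $h$ is a real-zero barrier of degree $\theta$. Put $c=Lk/2$, so that $\varepsilon\le c/5$. The pieces have the form $Q_a=cB+\langle a,\cdot\rangle$, and initially $\mathcal Q=\{Q_0\}$.

*The new piece.* Suppose that the selected piece $Q_a$ has gap at most $\varepsilon$ at the query $x$. Let $g$ be its gradient in the ambient space, let $\mathbf 1$ represent the functional $\sum_jt_j$, and put
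$$
s=g+(\varepsilon-\langle g,x\rangle)\mathbf 1 .
$$
The gap is at most $\varepsilon$ exactly when $\langle s,\cdot\rangle\ge0$ on $\mathcal X$. This holds exactly when each block $s_j$ lies in the second-order cone.

Since $\langle s,x\rangle=\varepsilon$, some $j$ has $\langle s_j,x_j\rangle\le\varepsilon/n$. The reverse Cauchy–Schwarz inequality for the cone gives $q(s_j)q(x_j)\le\varepsilon^2/n^2$.

Let $y$ minimize $Q_a$ on $\mathcal X^\circ$. Choose a unit vector $e$ in the $u_j$-space that is orthogonal to $a$, to $y$ and to all queries so far. Add the piece $Q'=Q_{a+\gamma e}$, where
$$
\gamma=\frac{2\varepsilon}{n\sqrt{q(x_j)}} .
$$
It agrees with $Q_a$ at all queries so far, and its vector $s$ at $x$ is $s+\gamma e$. The $u_j$-part of $s$ is a linear combination of those of $x$ and $a$, so it is orthogonal to $e$. Hence $q(s_j+\gamma e)=q(s_j)-\gamma^2<0$, and $\operatorname{gap}_{Q'}(x)>\varepsilon$.

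*The loss in depth.* By (S1), $\|\nabla Q_a(x)\|^*_{B,x}\le\varepsilon\le c/5$. Applying (S3) to $Q_a/c$ gives $\|y-x\|_{B,x}\le1/4$.

Because $e\perp u_j$, the Hessian of $B$ satisfies $\|v\|_{B,x}^2\ge2\langle e,v\rangle^2/q(x_j)$. Thus $\|\gamma e\|^*_{B,x}\le\sqrt2\,\varepsilon/n$, and (S1) gives $\|\gamma e\|^*_{B,y}\le2\varepsilon/n$.

So the gradient of $Q'/c$ at $y$ has dual norm at most $2\varepsilon/(nc)\le2/5$. Using $Q'(y)=Q_a(y)$ and (S3),
$$
\min Q'\ge\min Q_a-\frac{4\varepsilon^2}{n^2c}=\min Q_a-\frac{32\varepsilon^2}{\vartheta\theta L}.
$$

*Conclusion.* We have $F(x^0)\le Q_0(x^0)=\min Q_0$. After $N$ queries, therefore,
$$
F(x^0)-\inf F\le\frac{32N\varepsilon^2}{\vartheta\theta L}<\Delta .
$$
Every piece has Hessian $\frac L2\nabla^2h$. By (S1), $\nabla^2h\succeq(\operatorname{diam}\mathcal X)^{-2}I$ on $\mathcal A_0$. Lemma A.1 with small $\zeta$ gives the required $f$. ∎

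## Appendix C. Proof of Theorem 6.2

Put
$$
K=\tfrac23\kappa L(33\varepsilon)^{-1-\kappa},\qquad\gamma=5\sqrt\varepsilon,\qquad r_0=\lfloor2K/25\rfloor,\qquad\chi(v)=\sqrt{\varepsilon^2+\|v\|^2}-\varepsilon .
$$
We take $\varepsilon$ so small that $\varepsilon\le1/33$ and $K\ge1/\varepsilon$. Then $r_0\ge1$. Note that $\chi(v)\ge\max\{0,\|v\|-\varepsilon\}$, $\|\nabla\chi\|\le1$ and $\nabla^2\chi\preceq I/\varepsilon$. On the ball, a function with gradient $g$ at $x$ has gap $\langle g,x\rangle+\|g\|$.

*The pieces.* There are three kinds. A *linear piece* is $\ell_a(x)=-\langle a,x\rangle$. A *well* over $\ell_a$ is
$$
W(x)=\ell_a(x)+\chi(x-\bar x)+\sum_{i=1}^r\Big(\frac K2\langle e_i,x\rangle^2-\gamma\langle e_i,x\rangle\Big),\tag{C.1}
$$
with orthonormal $e_i$ and $1\le r\le r_0$. The sum is at least $-r_0\gamma^2/(2K)\ge-\varepsilon$. An *exit* from $W$ in a direction $e$ is
$$
E(x)=W(x-\langle e,x\rangle e)-\gamma\langle e,x\rangle .
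$$

Initially $\mathcal Q=\{\ell_{a_0}\}$ with $\|a_0\|=1$. Suppose that the selected piece has gap at most $\varepsilon$ at the query $x$. Choose a unit vector $e$ orthogonal to $a_0$, to all queries so far and to all directions chosen earlier. There are at most $2N$ such constraints. Then apply one of the following rules.

1. If the piece is $\ell_a$, add the well over $\ell_a$ with $\bar x=x$, $r=1$ and $e_1=e$.
2. If it is a well with $r<r_0$, add the well obtained by appending $e_{r+1}=e$.
3. If it is a well over $\ell_a$ with $r=r_0$, add its exit in direction $e$, together with $\ell_{a+2\gamma e}$.

The oracle answers with the new well or exit, which agrees with the selected piece at $x$. Since $e$ is orthogonal to all queries so far and $\chi\ge0$, no new piece is below $F$ at these queries. For an exit we record that
$$
E(x)-\ell_{a+2\gamma e}(x)\ge\gamma\langle e,x\rangle+\chi\big(x-\langle e,x\rangle e-\bar x\big)-\varepsilon.\tag{C.2}
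$$

*Size of the pieces.* Passing from $\ell_a$ to $\ell_{a+2\gamma e}$ takes at least $r_0+1>2K/25$ queries, and it increases $\|a\|^2$ by $100\varepsilon$. The hypothesis on $N$ says $N\le\frac{2K}{25}\cdot\frac3{100\varepsilon}$. So $1\le\|a\|\le2$ for all linear pieces. In rule 1 we have $\|a\|-\langle a,\bar x\rangle\le\varepsilon$, and hence $\|\bar x\|\ge1-\varepsilon$.

Since $\gamma y-Ky^2\le\gamma^2/(4K)$ for all real $y$, every piece satisfies
$$
-\langle\nabla Q(x),x\rangle\le3+\varepsilon/2\qquad\forall x\in\mathcal X.\tag{C.3}
$$

*The answers have large gap.* We claim that a piece with gradient $g$ at $x$ has gap greater than $\varepsilon$ whenever some unit vector $e$ satisfies $\langle g,e\rangle=-\gamma$ and $\gamma\langle e,x\rangle\le\varepsilon$. Otherwise (C.3) gives $\|g\|\le4$. With $g^\perp=g+\gamma e$, we would get
$$
\varepsilon\ge\langle g,x\rangle+\|g\|\ge\|g\|-\|g^\perp\|-\varepsilon\ge\frac{\gamma^2}{2\|g\|}-\varepsilon\ge\frac{17}8\varepsilon,
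$$
a contradiction.

The claim applies to the answer in each of the three rules, with $\langle e,x\rangle=0$. By (C.2), it also applies to an exit at any point where that exit attains $F$. A selected exit thus always has gap greater than $\varepsilon$, and the three rules cover all cases.

*Relative smoothness.* We show that a well or exit with $Q(x)\le F(x)+\varepsilon$ forces $1-\|x\|^2\le33\varepsilon$.

For a well, compare with the piece $\ell_a$ in (C.1). This gives $\chi(x-\bar x)\le2\varepsilon$, so $\|x-\bar x\|\le3\varepsilon$ and $\|x\|\ge1-4\varepsilon$.

For an exit, put $y=\langle e,x\rangle$. By (C.2), $\|x-ye-\bar x\|\le3\varepsilon+\gamma|y|$. Using $s^2\ge2s-1$,
$$
\|x\|^2=\|x-ye\|^2+y^2\ge1-8\varepsilon-2\gamma|y|+y^2\ge1-8\varepsilon-\gamma^2=1-33\varepsilon .
$$

Now $\nabla^2h(x)\succeq2\kappa(1-\|x\|^2)^{-1-\kappa}I$. Where $1-\|x\|^2\le33\varepsilon$, this gives $L\nabla^2h\succeq3KI$, while every piece has Hessian at most $(K+1/\varepsilon)I\preceq2KI$. Elsewhere, only linear pieces come within $\varepsilon$ of $F$, and $L\nabla^2h\succeq2\kappa LI$. Hence, for small $\zeta$, the function $f$ of Lemma A.1 has $Lh-f$ convex.

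*Conclusion.* We have $F(0)\le0$ and $F\ge-2-\varepsilon$ on $\mathcal X$, so $\Delta\le3$. By (C.3) and Lemma A.1, $-\langle\nabla f(x),x\rangle\le4$. Therefore, for $\delta\le1/2$,
$$
f((1-\delta)x)-f(x)\le4\int_{1-\delta}^1\frac{ds}s\le8\delta .\qquad∎
$$
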